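\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\mathrm{trace}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\LARGE Identifiability of parent textures\\[4pt] from ambiguous rotations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
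\end{center}

\begin{abstract}
A phase transformation replaces the orientation of a crystal by one of several variants, and often only the variant can be observed. We ask whether the distribution of the variants determines that of the parents when all variants are equally likely. For cubic parents it does so under eight standard orientation relationships, including those of Kurdjumov--Sachs, Nishiyama--Wassermann and Burgers, and under every cubic coincidence-site misorientation. It fails for a relationship lying between the first two. The pairs of symmetry groups for which it holds under almost every relationship are classified. If the symmetry group of the product is the smaller one then more is true. For almost every relationship, and for parent distributions satisfying a rank condition, the product distribution determines the relationship and the parent symmetry, among groups of at least the true order. For a known non-cyclic parent group this leads to a root-$n$ consistent estimator of the relationship.
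\end{abstract}

\section{Introduction}

Many polycrystals are formed in one phase and examined in another. On cooling, austenite in steel becomes martensite or ferrite, and the cubic phases of titanium, zirconium and cobalt become hexagonal. The orientations before and after the change are ambiguous rotations in the sense of Arnold et al.\ (2018), i.e.\ elements of $SO(3)/K_1$ and $SO(3)/K_2$ for finite groups $K_1$ and $K_2$. They are linked by a misorientation, the double coset of \S7.3 of that paper, which in this context is called the orientation relationship. Each parent has several possible products, and each product has several possible parents.

The distribution of the orientations is called the texture. Calculation of the product texture from the parent texture goes back to Sargent (1974), Kallend et al.\ (1976) and Bunge et al.\ (1984). Reconstruction of the parent texture was developed by Humbert \& Gey (1999) and Humbert et al.\ (2000), among others. In harmonic form it requires the solution of one linear system for each degree. Finitely many of these systems can be examined numerically, but to my knowledge it has not been proved, for the standard relationships of steel and titanium, that all of them have unique solutions. A second line of work estimates the relationship and reconstructs individual parent grains (Miyamoto et al., 2009; Niessen et al., 2022; Arnold et al., 2023; Hielscher, 2027). It uses further information, such as which products are adjacent or have a common parent.

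This paper studies what can be learned from the product texture alone, assuming that there is no variant selection. There are three main results.
\begin{enumerate}
\item[(a)] Every cubic parent texture is determined by its product under each relationship in Table~1, and under every cubic coincidence-site misorientation (Theorem~1). The reason is arithmetical. For the Kurdjumov--Sachs and Burgers relationships it is that $6$ is a square modulo $5$. The conclusion is false for a relationship less than $3^\circ$ from that of Kurdjumov and Sachs (\S7).
\item[(b)] For each pair $(K_1,K_2)$, the parent texture is identifiable either under almost every relationship or under none. Theorem~2 says which.
\item[(c)] Suppose that $|K_2|<|K_1|$. For almost every relationship, and under a rank condition on the parent texture, the true parent group and relationship give the unique most symmetric explanation of the product texture (Theorem~3). If $K_1$ is known and is not cyclic then the relationship can be estimated at rate $n^{-1/2}$ from $n$ independent products (Theorem~4).
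\end{enumerate}
The relationships in Table~1 lie in the null set excluded in (c). No rate of convergence is claimed for estimation of the whole parent density.

\section{Parents and products}

\subsection{The model}

Let $\bA$ in $SO(3)$ convert crystal coordinates of the product into those of the parent. The variants of $[\bU]$ in $SO(3)/K_1$ are the elements $[\bU\bR\bA]$ of $SO(3)/K_2$ with $\bR$ in $K_1$. Absence of variant selection means that the observed orientation is
\begin{equation}
[\bV]=[\bU\bR\bA],\qquad \bR \mbox{ uniform on } K_1 \mbox{ and independent of } \bU .
\label{model}
\end{equation}
We identify textures on $SO(3)/K$ with distributions on $SO(3)$ that are invariant under right multiplication by $K$. Write $\mu$ and $\nu$ for the textures of parent and product. Call $\bA$ \emph{faithful} if $\mu\mapsto\nu$ is one-to-one on the set of all parent textures. This depends only on $K_1\bA K_2$.

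\subsection{Harmonic coefficients}

Let $E_l$ be the $(2l+1)$-dimensional space of real harmonic homogeneous polynomials of degree $l$ on $\mathbb{R}^3$. Rotations act on it orthogonally by $D_l(\bU)f(\bx)=f(\bU^\T\bx)$. For a finite group $K$ let $e_K=|K|^{-1}\sum_{\bR\in K}\bR$, an element of the group ring. It acts on $E_l$ as the orthogonal projection $P_K$ onto the space $E_l^K$ of $K$-invariants. Averaging the character of $E_l$ gives the standard values of $m_K(l)=\dim E_l^K$:
\begin{equation}
m_{C_r}(l)=2\lfloor l/r\rfloor+1,\qquad
m_K(l)=1-l+\lfloor l/2\rfloor+\lfloor l/b\rfloor+\lfloor l/c\rfloor ,
\label{dims}
\end{equation}
where $(b,c)=(2,r),(3,3),(3,4),(3,5)$ for the dihedral, tetrahedral, octahedral and icosahedral groups $K=D_r,T,O,Y$, respectively. In particular, $m_K(l)/(2l+1)\to1/|K|$.

By the Peter--Weyl theorem, $\mu$ is determined by its coefficients $M_l(\mu)=\int D_l(\bU)^\T\,d\mu(\bU)$. The range of $M_l(\mu)$ lies in $E_l^{K_1}$, and (\ref{model}) gives
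\begin{equation}
M_l(\nu)=T_l(\bA)M_l(\mu),\qquad T_l(\bA)=P_{K_2}D_l(\bA)^\T P_{K_1}.
\label{transfer}
\end{equation}

\begin{proposition}
The following are equivalent: (i) $\bA$ is faithful; (ii) only the uniform parent texture has a uniform product; (iii) $T_l(\bA)$ is one-to-one on $E_l^{K_1}$ for every $l$.
\end{proposition}

\begin{proof}
Clearly (i) implies (ii), and (iii) implies (i) by (\ref{transfer}). Suppose that $T_l(\bA)v=0$ for a unit vector $v$ in $E_l^{K_1}$. Then $l\ge1$, and
\begin{equation}
1+\kappa\langle D_l(\bU)v,v\rangle,\qquad 0<\kappa\le1,
\label{cardioid}
\end{equation}
is a non-uniform density on $SO(3)/K_1$. Its only non-zero coefficient of positive degree is $\kappa vv^\T/(2l+1)$, so its product is uniform.
\end{proof}

Put $K=\bA K_2\bA^\T$, the product group in parent coordinates. Then $T_l(\bA)=D_l(\bA)^\T P_KP_{K_1}$, so (iii) says that $P_K$ is one-to-one on every $E_l^{K_1}$.

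We shall use the classical description of $E_l\otimes\mathbb{C}$ as the space of $f(z)=\sum_{j=-l}^lf_jz^j$, where $z^lf(z)$ is regarded as a binary form of degree $2l$. Rotations act by rotating the Riemann sphere. The action extends to the M\"obius group $PGL_2(\mathbb{C})$, in which $SO(3)$ is Zariski dense, and dilations act by $f_j\mapsto s^jf_j$. Up to constant factors, the invariant Hermitian and bilinear forms are
\begin{equation}
\langle f,g\rangle=\sum_j f_j\bar g_j\binom{2l}{l+j}^{-1},\qquad
(f,g)=\sum_j(-1)^jf_jg_{-j}\binom{2l}{l+j}^{-1}.
\label{forms}
\end{equation}

\section{Cubic parents}

\subsection{The standard relationships}

In this section $K_1=O$, the group of signed permutation matrices of determinant $1$. Relationships are usually specified by a pair of parallel planes and a pair of parallel directions within them, as in Table~1. The Greninger--Troiano relationship is taken in its usual rational form. The coincidence-site misorientations of a cubic lattice, which include its twins, are the rotations with rational entries (Grimmer et al., 1974).

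\begin{table}[ht]
\begin{center}
\caption{Standard relationships for a cubic parent.}
\smallskip
{\footnotesize
\begin{tabular}{lllllr}
\hline
Name & $K_2$ & Planes & Directions & $N_1,\ N_2$ & $p$\\
\hline
Bain & $O$ & $(001)\parallel(001)$ & $[110]\parallel[100]$ & $1,\ 2$ & 7\\
Kurdjumov--Sachs & $O$ & $(111)\parallel(011)$ & $[\bar101]\parallel[\bar1\bar11]$ & $6,\ 6$ & 5\\
Greninger--Troiano & $O$ & $(111)\parallel(011)$ & $[\overline{12}\,\bar5\,17]\parallel[\bar7\,\overline{17}\,17]$ & $6,\ 287166$ & 5\\
Nishiyama--Wassermann & $O$ & $(111)\parallel(011)$ & $[1\bar10]\parallel[100]$ & $6,\ 2$ & 23\\
Pitsch & $O$ & $(100)\parallel(1\bar10)$ & $[011]\parallel[111]$ & $2,\ 6$ & 23\\
Burgers & $D_6$ & $(110)\parallel(0001)$ & $[1\bar11]\parallel[11\bar20]$ & & 5\\
Pitsch--Schrader & $D_6$ & $(110)\parallel(0001)$ & $[001]\parallel[11\bar20]$ & & 5\\
Shoji--Nishiyama & $D_6$ & $(111)\parallel(0001)$ & $[1\bar10]\parallel[11\bar20]$ & & 5\\
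\hline
\end{tabular}

\smallskip
Parent indices come first. The last two columns are used in \S\S3.2 and 3.3.}
\end{center}
\end{table}

\begin{theorem}
Let $K_1=O$ in model (\ref{model}).
\begin{enumerate}
\item[(i)] Every relationship in Table~1 is faithful.
\item[(ii)] For $K_2=O$, every rotation with rational entries is faithful.
\end{enumerate}
\end{theorem}

The same holds if $K_2$ is replaced by a subgroup, as for tetragonal martensite, since the finer observation determines the coarser one.

\subsection{Reduction modulo a prime}

Modulo a prime, all the $E_l$ are built from finitely many representations of a finite group. This reduces the infinitely many conditions of Proposition~1 to a few. The principle is familiar for Hecke eigenvalues (Jochnowitz, 1982; Ash \& Stevens, 1986); see Calegari \& Talebizadeh Sardari (2021) for a related non-vanishing problem.

Let $K$ be a finite group of rotations with entries in a subring $\cR$ of $\mathbb{R}$ that has a homomorphism onto $\F_p$, where $p\ge5$ and $p\nmid|K|$. Enlarge $\cR$ by inverting every element with non-zero image. Put
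\[
X=1-e_O+e_Oe_Ke_O,\qquad \Delta_l=\det(X\mid E_l).
\]
If $\Delta_l\neq0$ then $P_K$ is one-to-one on $E_l^O$. Let $L_l$ be the part of degree $l$ of $\cR[x_1,x_2,x_3]/(x_1^2+x_2^2+x_3^2)$. It is a free $\cR$-module on which $X$ acts, and $L_l\otimes\mathbb{R}\cong E_l$. Thus $\Delta_l\in\cR$. Bars will denote reduction to $\F_p$.

\begin{proposition}
In each of the following cases $\bar\Delta_l\ne0$ for all $l$:
\begin{enumerate}
\item[(i)] $p=5$;
\item[(ii)] $p=7$ and $K$ is octahedral;
\item[(iii)] $p=23$, $K$ is octahedral, and $\bar\Delta_l\ne0$ for $l=4,6,8,9,10$.
\end{enumerate}
\end{proposition}

\begin{proof}
The element $\bar X$ lies in the group ring of $G=SO_3(\F_p)$, and $\bar\Delta_l$ is the product of its determinants on the composition factors of $\bar L_l$. So it is enough to show that $\bar X$ is invertible on every simple $\F_p[G]$-module.

The adjoint representation identifies $G$ with $PGL_2(\F_p)$ and $\bar L_j$ with $\mathrm{Sym}^{2j}\otimes\det^{-j}$. The simple modules of $GL_2(\F_p)$ over $\F_p$ are the $\mathrm{Sym}^a\otimes\det^b$ with $0\le a\le p-1$ (Brauer \& Nesbitt, 1941). Those on which the centre acts trivially are therefore
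\[
\bar L_j\quad\mbox{and}\quad \bar L_j\otimes\varepsilon,\qquad 0\le j\le(p-1)/2,
\]
where $\varepsilon$ is the quadratic character of the determinant. A quarter-turn has trace $1$, so any $g$ in $GL_2(\F_p)$ that represents it satisfies $(\tr\,g)^2=2\det g$. Hence $\varepsilon=-1$ on quarter-turns for $p=5$, and $\varepsilon=1$ on them for $p=7$ and $23$. Quarter-turns generate any octahedral group.

Note that $\bar X$ acts as the identity on the trivial module, and on any module on which $\bar e_O=0$.

Let $p=5$. As representations of $O$, $E_0$ is trivial, $E_1$ is irreducible, and $E_2$ is a sum of irreducibles of dimensions $2$ and $3$. So $e_O$ vanishes on $E_1$ and $E_2$, and $\sum_{\bR\in O}\varepsilon(\bR)\bR$ vanishes on all three spaces. Thus $\bar e_O=0$ on every non-trivial simple module.

Let $p=7$ or $23$. Then $\varepsilon$ is trivial on both $O$ and $K$, so $\bar X$ has determinant $\bar\Delta_j$ on both $\bar L_j$ and $\bar L_j\otimes\varepsilon$. By (\ref{dims}), the only $j$ with $1\le j\le11$ and $m_O(j)>0$ are $4,6,8,9,10$. This proves (ii) and (iii).
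\end{proof}

We apply this to $K=\bA K_2\bA^\T$. Suppose that the product is cubic, and let $\bu_1\parallel\bv_1$ and $\bu_2\parallel\bv_2$ be the integer vectors in Table~1. Put $\bu_3=\bu_1\times\bu_2$, $\bv_3=\bv_1\times\bv_2$ and $N_i=\|\bu_i\|^2\|\bv_i\|^2$. Then
\[
\bA=\sum_{i=1}^3N_i^{-1/2}\bu_i\bv_i^\T,\qquad N_3=N_1N_2,
\]
so $K$ has entries in $\mathbb{Z}[N_1^{-1/2},N_2^{-1/2}]$. In each row of Table~1 with $K_2=O$, the numbers $N_1$ and $N_2$ are non-zero squares modulo the listed $p$; here $2\equiv3^2$ modulo $7$, while $2\equiv5^2$ and $6\equiv11^2$ modulo $23$. Reduction at a prime of $\mathbb{Q}(N_1^{1/2},N_2^{1/2})$ above $p$ therefore maps this ring onto $\F_p$.

If the product is hexagonal then $K$ is generated by a sixth of a turn about $\bu_1$ and a half-turn about $\bu_2$. These take $\bx$ to
\[
\frac{\bx}{2}+\frac{\bu_1\bu_1^\T\bx}{2\|\bu_1\|^2}+\frac{\sqrt3\,\bu_1\times\bx}{2\|\bu_1\|}
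\qquad\mbox{and}\qquad
\frac{2\bu_2\bu_2^\T\bx}{\|\bu_2\|^2}-\bx .
\]
In all three cases the entries lie in $\mathbb{Z}[6^{-1/2}]$, which maps onto $\F_5$. This proves Theorem~1(i) for the six rows with $p=5$ or $7$.

\subsection{The Nishiyama--Wassermann and Pitsch relationships}

These two rotations are mutually inverse, and $T_l(\bA^\T)=T_l(\bA)^\T$, so it is enough to treat the first. We use the octahedral forms $\phi,\psi,\chi$ of Klein (1884), which have $l=3,4,6$ and vanish at the ends of the 4-fold, 3-fold and 2-fold axes, respectively. Up to factors, $\psi$ is the Hessian of $\phi$, and $\chi$ is the Jacobian of $\phi$ and $\psi$. The forms $\psi$, $\phi^2$ and $\phi\chi$ are invariant.

Place the common plane normal at $z=0,\infty$ and the common direction at $z=\pm i$. With $w=z^3-z^{-3}$, the forms of the parent are
\[
\phi=w+5\sqrt2,\qquad \psi=2\sqrt2\,w-7,\qquad \chi=(z^3+z^{-3})(w-22\sqrt2),
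\]
and those of the product are
\begin{align*}
\phi&=z^3-5z-5z^{-1}+z^{-3},\\
\psi&=3z^4+28z^2-14+28z^{-2}+3z^{-4},\\
\chi&=9z^5+11z^3+66z-66z^{-1}-11z^{-3}-9z^{-5}.
\end{align*}
For each $l$ in Table~2, $m_O(l)=1$, so the listed monomial spans the invariants. Call it $f$ for the parent and $g$ for the product. The exponents in $f$ are multiples of $3$ and those in $g$ are even, so only multiples of $6$ contribute to $\langle f,g\rangle$. For these, $f_{-j}g_{-j}=f_jg_j$.

\begin{table}[ht]
\begin{center}
\caption{Invariants in the Nishiyama--Wassermann position.}
\smallskip
{\footnotesize
\begin{tabular}{rllll}
\hline
$l$ & Form & $f_0,f_6,f_{12},f_{18}$ & $g_0,g_6,g_{12},g_{18}$ & $\langle f,g\rangle$\\
\hline
4 & $\psi$ & $-7$ & $-14$ & $7/5$\\
6 & $\phi^2$ & $48,\ 1$ & $52,\ 1$ & $362/77$\\
8 & $\psi^2$ & $33,\ 8$ & $1782,\ 168$ & $1753/65$\\
9 & $\phi\chi$ & $0,\ -17\sqrt2$ & $0,\ -34$ & $17\sqrt2/12$\\
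10 & $\phi^2\psi$ & $-416,\ 33$ & $52,\ -249$ & $-62338/17765$\\
19 & $\phi^3\psi\chi$ & $0,\ 1302\sqrt2,\ -979\sqrt2,\ 2\sqrt2$ & $0,\ -356748,\ 13904,\ 27$ & see \S7\\
\hline
\end{tabular}}
\end{center}
\end{table}

In these degrees $\Delta_l$ is the squared cosine of the angle between $f$ and $g$, so
\[
\Delta_l\,\|f\|^2\|g\|^2=\langle f,g\rangle^2 .
\]
Each coefficient of $f$ or $g$ is an integer or an integer multiple of $\sqrt2$. For $l\le10$, (\ref{forms}) then shows that $\|f\|^2$ and $\|g\|^2$ are rational with denominators prime to $23$, and so belong to $\cR$. Modulo $23$ the numbers $7,362,1753,17,62338$ are $7,17,5,17,8$. Hence $\bar\Delta_l\neq0$ for $l=4,6,8,9,10$, and Proposition~2(iii) completes the proof of Theorem~1(i).

\subsection{Coincidence-site misorientations}

Any odd prime can divide the denominator of a rational rotation, so for Theorem~1(ii) we use the prime $2$. Let $\mathbb{Z}_{(2)}$ be the ring of rationals with odd denominators.

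Write a row of $\bA$ as $(a,b,c)/d$ in lowest terms. Reducing $a^2+b^2+c^2=d^2$ modulo $4$ shows that $d$ and exactly one of $a,b,c$ are odd. Thus $\bA$ has entries in $\mathbb{Z}_{(2)}$ and is congruent to a permutation matrix modulo $2$. After multiplication by an element of $O$ we may assume that $\bA\equiv\bI_3$. Then $\lambda=\tr(\bA)/3$ is a unit of $\mathbb{Z}_{(2)}$, and $\bA=\lambda(\bI_3+2\bZ)$, where $\bZ$ has entries in $\mathbb{Z}_{(2)}$ and trace zero.

Both $E_l^O$ and $T_l(\bA)$ are defined over $\mathbb{Q}$. So if $T_l(\bA)$ is not one-to-one on $E_l^O$ then it annihilates some $f$ in $E_l^O$ with integer coefficients, not all even. By invariance of $f$,
\begin{equation}
T_l(\bA)f(\bx)=\frac1{24}\sum_{\bR\in O}f(\bR^\T\bA\bR\bx)
=\frac{\lambda^l}{24}\sum_{\bR\in O}f(\bx+2\bR^\T\bZ\bR\bx).
\label{two}
\end{equation}
Expand $f(\bx+\bY\bx)=\sum_\alpha\bY^\alpha f_\alpha(\bx)$ in monomials $\bY^\alpha$ in the nine entries of $\bY$. The $f_\alpha$ have integer coefficients, and (\ref{two}) equals
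\[
\lambda^l\sum_\alpha2^{|\alpha|}c_\alpha f_\alpha(\bx),\qquad
c_\alpha=\frac1{24}\sum_{\bR\in O}(\bR^\T\bZ\bR)^\alpha .
\]
The average of $\bR^\T\bZ\bR$ is $\tr(\bZ)\bI_3/3=0$, so $c_\alpha=0$ for $|\alpha|=1$. Conjugation by the four diagonal matrices in $O$ multiplies each monomial by a character of that subgroup, and the sum of a character is $0$ or $4$. Hence $6c_\alpha\in\mathbb{Z}_{(2)}$, and all terms with $|\alpha|\ge2$ are even. It follows that $T_l(\bA)f\equiv f\not\equiv0$ modulo $2$. This contradiction proves Theorem~1(ii).

\section{General symmetry groups}

Measured relationships need not be rational, and other symmetries occur. An evident necessary condition for faithfulness is
\begin{equation}
m_{K_1}(l)\le m_{K_2}(l)\qquad\mbox{for all } l .
\label{count}
\end{equation}
For almost every relationship it is also sufficient.

\begin{theorem}
For almost every $\bA$, each $T_l(\bA)$ has rank $\min\{m_{K_1}(l),m_{K_2}(l)\}$. If $(K_1,K_2)$ is in Table~3 then almost every $\bA$ is faithful. Otherwise no $\bA$ is faithful.
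\end{theorem}

\begin{table}[ht]
\begin{center}
\caption{Pairs of groups that admit faithful relationships.}
\smallskip
{\small
\begin{tabular}{llll}
\hline
$K_1$ & $K_2=C_r$ & $K_2=D_r$ & Other $K_2$\\
\hline
$C_s$ & $r\le s$ & none & none\\
$D_s$ & $r\le2\lceil s/2\rceil$ & $r\le s$ & none\\
$T$ & $r\le6$ & $r\le3$ & $T$\\
$O$ & $r\le12$ & $r\le9$ & $T,O$\\
$Y$ & $r\le30$ & $r\le15$ & $T,O,Y$\\
\hline
\end{tabular}}
\end{center}
\end{table}

As in the work of Conley et al.\ (2024) on sums of generic rotations, we show that a determinant in each degree is not identically zero. Here this is done by a Wronskian argument of the kind used by Eisenbud \& Harris (1983).

\begin{proof}
Fix $l$, let $m$ be the stated minimum, and choose $m$-dimensional subspaces $W_i$ of $E_l^{K_i}\otimes\mathbb{C}$. The determinant of the pairing $(f,D_l(\bA)g)$ on $W_1\times W_2$ is a polynomial in $\bA$. By Zariski density, its zeros form a null set provided that some M\"obius images of $W_1$ and $W_2$ are paired non-degenerately.

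Linearly independent polynomials have non-zero Wronskian. So, after a translation of $z$, the lowest $m$ coefficients of $f$ are coordinates on $W_1$. After a translation and an inversion, the highest $m$ coefficients of $g$ are coordinates on $W_2$. Now apply the dilation $g_j\mapsto s^jg_j$, and expand the determinant using (\ref{forms}) and the Cauchy--Binet formula. The highest possible power of $s$ arises only from these two sets of coefficients, and it has a non-zero multiplier. This proves the first assertion.

It remains to solve (\ref{count}). By (\ref{dims}), $m_{C_r}$ and $m_{D_r}$ are non-increasing in $r$, and $m_Y\le m_O\le m_T$. Condition (\ref{count}) fails at $l=s$ for $(C_s,C_r)$ and $(D_s,D_r)$ with $r>s$. It fails at $l=1$ if only $K_1$ is cyclic, and at $l=2$ if $K_1$ is dihedral and $K_2$ is $T$, $O$ or $Y$. It fails at $l=3$ for $(T,O)$ and $(T,Y)$, and at $l=4$ for $(O,Y)$.

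Next, $m_{D_s}(l)$ is $\lfloor l/s\rfloor+1$ for even $l$ and $\lfloor l/s\rfloor$ for odd $l$. Put $h=2\lceil s/2\rceil$. Then $m_{D_s}(h)=2$, which excludes $C_r$ with $r>h$. For $l<h$ we have $m_{D_s}(l)\le1$. If $q=\lfloor l/h\rfloor\ge1$ then $l<(q+1)(s+1)\le(2q+1)s$, so $m_{D_s}(l)\le2q+1$. Thus $(D_s,C_h)$ satisfies (\ref{count}).

Finally, for $K_1=T,O,Y$ put $(h,k)=(6,3),(12,9),(30,15)$. By (\ref{dims}), $m_{K_1}(l+h)=m_{K_1}(l)+1$, $m_{K_1}(l)\le1$ for $l<h$, and $k$ is the least odd degree with an invariant. So $m_{K_1}(l)\le\lfloor l/h\rfloor+1$ for all $l$, and $m_{K_1}(l)\le\lfloor l/k\rfloor$ for odd $l$. This gives (\ref{count}) for $K_2=C_h$ and $D_k$. Larger cyclic and dihedral groups fail at $l=h$ and $l=k$, respectively.
\end{proof}

\section{Unknown parent symmetry and relationship}

\subsection{Identifiability}

In this section $|K_2|<|K_1|$. Call $\bA$ \emph{free} if $\bA^\T K_1\bA$ and $K_2$ generate their free product. Say that $\mu$ has \emph{full rank} in degree $l$ if $M_l(\mu)$ has rank $m_{K_1}(l)$. Both conditions are mild. In particular, the second holds for the exponential models in \S5.1 of Arnold et al.\ (2018).

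\begin{proposition}
(i) Almost every $\bA$ is free. (ii) Let $\bt$ be a continuous one-to-one equivariant map of $SO(3)/K_1$ into a Euclidean space on which $SO(3)$ acts orthogonally. Any density proportional to $\exp\{\kappa\langle\bt([\bU]),\bt([\bM])\rangle\}$ with $\kappa>0$ has full rank in all degrees.
\end{proposition}

\begin{proof}
(i) We may assume that $|K_2|\ge2$, so that $|K_1|\ge3$. Choose open discs $\Omega_i$ in the Riemann sphere that are disjoint from their images under the non-identity elements of $K_i$. Let $g$ be a M\"obius map taking $\Omega_1$ onto the exterior of $\Omega_2$. Non-identity elements of $gK_1g^{-1}$ map this exterior into $\Omega_2$, and those of $K_2$ do the reverse. By the ping-pong lemma the two groups generate their free product. So each of the countably many non-empty reduced words equals the identity only for $\bA$ in a proper algebraic subset of $SO(3)$.

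(ii) Otherwise $\int\exp\{\kappa\langle\bt([\bU]),\bt([\bM])\rangle\}D_l(\bU)v\,d\bU=0$ for some non-zero $v$ in $E_l^{K_1}$. By equivariance this holds for every $\bM$. Put $h(\bU)=\langle D_l(\bU)v,v\rangle$. Taking the inner product with $v$ and integrating against $h(\bM)$ gives
\[
\sum_{j\ge0}\frac{\kappa^j}{j!}\Bigl\|\int h(\bU)\,\bt([\bU])^{\otimes j}\,d\bU\Bigr\|^2=0 .
\]
By the Stone--Weierstrass theorem $h=0$, whereas $h(\bI_3)>0$.
\end{proof}

A change $\bQ$ of crystal axes in the parent replaces $(K_1,\bA,\bU)$ by $(\bQ K_1\bQ^\T,\bQ\bA,\bU\bQ^\T)$ and has no observable effect. Also, a $K_1$-invariant texture is invariant under every subgroup of $K_1$, so smaller parent groups can never be ruled out altogether. This explains the form of the next result.

\begin{theorem}
In model (\ref{model}), suppose that $|K_2|<|K_1|$, that $\bA$ is free, and that $\mu$ has full rank in infinitely many degrees. Let $K_1'$ be any finite group of rotations with $|K_1'|\ge|K_1|$, let $\bA'$ be any rotation, and let $\mu'$ be any texture on $SO(3)/K_1'$. If $(K_1',\bA',\mu')$ and $(K_1,\bA,\mu)$ give the same texture on $SO(3)/K_2$ then
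\[
K_1'=\bQ K_1\bQ^\T,\qquad \bA'\in\bQ\bA K_2
\]
for some rotation $\bQ$. If $\bA$ is also faithful then $\mu'$ is the distribution of $\bU\bQ^\T$, where $\bU\sim\mu$.
\end{theorem}

For example, for a cubic parent and a hexagonal product, almost every $\bA$ is both free and faithful.

The condition $|K_2|<|K_1|$ cannot be dropped. If $K_1=K_2$ and $\bA,\bA'$ are any two faithful rotations then $T_l(\bA)$ and $T_l(\bA')$ are invertible on $E_l^{K_1}$. For sufficiently small $\epsilon_l>0$, both $\epsilon_lP_{K_1}$ and $\epsilon_lT_l(\bA')^{-1}T_l(\bA)$, $l\ge1$, are the coefficients of positive densities of full rank. Their products under $\bA$ and $\bA'$ are the same.

\subsection{Recovering a group from its projected invariants}

Put $H=\bA^\T K_1\bA$ and, in this subsection, $K=K_2$. The range of $T_l(\bA)$ is $P_KE_l^H$. By (\ref{transfer}), this is the range of $M_l(\nu)$ whenever $\mu$ has full rank in degree $l$. We show that these subspaces determine $H$.

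\begin{proposition}
Let $H,K,H'$ be finite groups of rotations, where $|K|<|H|$ and $H$ and $K$ generate their free product. Put $r_l=\dim(P_KE_l^H+P_KE_l^{H'})$. Then
\[
\liminf_{l\to\infty}\frac{r_l}{2l+1}\ge\frac1{|H|},
\]
and equality implies that $H'\supseteq k^{-1}Hk$ for some $k$ in $K$.
\end{proposition}

The proof passes from large $l$ to the regular representation of a discrete group. The convergence of spectra is as in Lubotzky et al.\ (1986), and the rank inequality is the easy half of the approximation argument of L\"uck (1994).

\begin{proof}
\emph{Step 1: a tree.} Let $\Gamma_0=H*K$, $a=|H|$ and $b=|K|$. Call the cosets $H\gamma$ in $\Gamma_0$ parents and the cosets $K\gamma$ products, and join $H\gamma$ to $K\gamma$ for each $\gamma$. This gives a tree on which $\Gamma_0$ acts from the right, and every finite subgroup of $\Gamma_0$ fixes a vertex (Serre, 1980, Ch.~I, \S4). Parents have $a$ neighbours and products have $b$. Left convolution by $e_K$ takes $e_H\ell^2(\Gamma_0)$ to $e_K\ell^2(\Gamma_0)$. Up to a factor it is the operator
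\[
Sf(x)=\sum_{y\sim x}f(y)
\]
from square-summable functions on parents to those on products.

Root the tree at a parent. Split $Sf(x)$ into the term from the neighbour nearer to the root and the sum of the other $b-1$ terms. The first part has squared norm at least $(a-1)\|f\|^2$. By the Cauchy--Schwarz inequality the second has squared norm at most $(b-1)\|f\|^2$. Since $a>b$, $S$ is one-to-one and has closed range.

Moreover, if $Sf$ has finite support then so has $f$. To see this, let $\sigma_j$ be the sum of $f^2$ over the parents at distance $2j$ from the root. For large $j$ the two parts cancel at distance $2j+1$, so $(a-1)\sigma_j\le(b-1)\sigma_{j+1}$. Thus $\sigma_j$ is summable and eventually non-decreasing, and so eventually zero.

\emph{Step 2: dimensions.} Let $\Gamma$ be generated by $H$, $K$ and $H'$, and let its group ring act on $\ell^2(\Gamma)$ by left convolution. Under $e_H$ and $e_K$ this space is an orthogonal sum of copies of $\ell^2(\Gamma_0)$, one for each coset $\Gamma_0\gamma$. By Step~1, $e_K$ is one-to-one on $e_H\ell^2(\Gamma)$, and $e_Ke_H\ell^2(\Gamma)$ is closed.

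Let $\delta$ be the point mass at the identity, and write $\tau(W)=\langle W\delta,\delta\rangle$. For a positive element $W$ of the group ring, let $\Pi(W)$ be the projection onto the closure of its range. Then $\tau\{\Pi(W)\}$ is the mass of $(0,\infty)$ under the spectral measure of $W$, which is the compactly supported distribution with moments $\tau(W^j)$. Put
\[
W_0=e_Ke_He_K,\qquad W_1=e_K(e_H+e_{H'})e_K .
\]
The elements $W_0$ and $e_He_Ke_H$ have the same moments, and $\Pi(e_He_Ke_H)=e_H$. So $\tau\{\Pi(W_0)\}=1/a$.

A rotation through $\omega\ne0$ has trace $\sin\{(l+1/2)\omega\}/\sin(\omega/2)$ on $E_l$, which is bounded in $l$. Hence $\tr(W_1^j\mid E_l)/(2l+1)\to\tau(W_1^j)$ for each $j$. The eigenvalues lie in $[0,2]$, so their empirical distributions converge weakly to the spectral measure of $W_1$. The rank of $W_1$ on $E_l$ is $r_l$. Since $W_0\le W_1$ and $(0,\infty)$ is open,
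\[
1/a=\tau\{\Pi(W_0)\}\le\tau\{\Pi(W_1)\}\le\liminf r_l/(2l+1).
\]

\emph{Step 3: equality.} If equality holds then the projection $\Pi(W_1)-\Pi(W_0)$ annihilates $\delta$. It commutes with right translations, and so is zero. Therefore $e_Ke_{H'}\delta$ lies in $e_Ke_H\ell^2(\Gamma)$, and its restriction to $\Gamma_0$ lies in $e_Ke_H\ell^2(\Gamma_0)$. This restriction is a positive multiple of the indicator of $KJ$, where $J=H'\cap\Gamma_0$. Thus the indicator of the $J$-orbit of the vertex $K$ equals $Sf$ for some $f$. By Step~1, $f$ has finite support and is $J$-invariant.

Since $J$ fixes a vertex, $|J|\le a$. Suppose that the support of $f$ contains two parents, so that $b\ge2$ and $a\ge3$. Take two that are as far apart as possible. Each has $a-1$ neighbours leading away from the other, and $Sf\ne0$ at all of these. The orbit then has at least $2(a-1)>a$ points, which is impossible. So $f$ is supported at one parent, and the orbit consists of its $a$ neighbours. This parent is adjacent to $K$, so it is $Hk$ for some $k$ in $K$. It is fixed by $J$, and $|J|\ge a$. Hence $J=k^{-1}Hk$.
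\end{proof}

\begin{proof}[Proof of Theorem 3]
Put $H'=\bA'^\T K_1'\bA'$. In each degree in which $\mu$ has full rank, (\ref{transfer}) gives $P_KE_l^H\subseteq P_KE_l^{H'}$, and so $r_l\le m_{H'}(l)$. Thus $\liminf r_l/(2l+1)\le1/|H'|\le1/|H|$. By Proposition~4, $|H'|=|H|$ and $H'=k^{-1}Hk$ with $k$ in $K_2$. Take $\bQ=\bA'k^{-1}\bA^\T$. If $\bU'\sim\mu'$ then the distribution of $\bU'\bQ$ is $K_1$-invariant and has product $\nu$ under $\bA$. When $\bA$ is faithful this distribution must be $\mu$.
\end{proof}

\section{Estimation}

Let $[\bV_1],\dots,[\bV_n]$ be independent observations from (\ref{model}).

\subsection{Known relationship}

Suppose that $\bA$ is faithful. The map $\mu\mapsto\nu$ is continuous and one-to-one on a weakly compact set, so its inverse is continuous. Choose $\hat\mu$ so that its product is closest to the empirical distribution, in any metric for weak convergence. Then $\hat\mu\to\mu$ weakly with probability $1$, whatever $\mu$ is. Likewise, the consistent test of uniformity in \S4.2 of Arnold et al.\ (2018), applied to the products, is consistent against every non-uniform parent.

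Their embeddings can also be transferred. Any equivariant map $\bt$ of $SO(3)/K_1$ into a finite-dimensional representation has components $D_l(\bU)v$ with $v$ in $E_l^{K_1}$. Let $\bs([\bV])$ have the corresponding components $D_l(\bV)\{T_l(\bA)^+\}^\T v$, where $+$ denotes the Moore--Penrose inverse. Then $\bs$ is well defined on $SO(3)/K_2$. Since $T_l(\bA)^+T_l(\bA)=P_{K_1}$,
\[
\mathrm{E}\{\bs([\bV])\mid[\bU]\}=\bt([\bU]).
\]
So the sample mean of $\bs$ is an unbiased and asymptotically normal estimator of the mean of $\bt$ over the unobserved parents.

\subsection{Unknown relationship}

Suppose that $|K_2|<|K_1|$, where $K_1$ is known and is not cyclic. Its normalizer $\cN$ in $SO(3)$ is then finite, and equals $K_1$ for $O$ and $Y$. We adapt the subspace method of Schmidt (1986). Let $\hat\Pi_l$ be the projection onto the span of the leading $\min\{m_{K_1}(l),m_{K_2}(l)\}$ left singular vectors of $n^{-1}\sum_iP_{K_2}D_l(\bV_i)^\T$, and put
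\[
\hat\bA=\arg\min_{\bB\in SO(3)}\sum_{l\le L}\|(I-\hat\Pi_l)T_l(\bB)\|^2,
\]
using the Frobenius norm. No model for $\mu$ is fitted.

\begin{theorem}
Suppose that $|K_2|<|K_1|$ and that $K_1$ is not cyclic. For almost every $\bA$ there is an $L_0$ with the following property. If $L\ge L_0$ is fixed and $\mu$ has full rank in all degrees up to $L$, then the distance from $\hat\bA$ to $\cN\bA K_2$ is $O_p(n^{-1/2})$.
\end{theorem}

\begin{proof}
Let $\Pi_l(\bB)$ be the projection onto the range of $T_l(\bB)$. The map $\Phi_L=(\Pi_l)_{l\le L}$ is rational and smooth on the Zariski-open set where these $T_l$ have maximal rank. By Theorem~2 and Proposition~3, almost every $\bA$ is free and gives every $T_l$ the rank used to define $\hat\Pi_l$. Discarding a further null set, we may assume that the derivative of every $\Phi_L$ has its maximal rank at $\bA$.

Put $F(\bB)=(\{I-\Pi_l(\bA)\}T_l(\bB))_{l\le L}$. Its norm is invariant under left multiplication of $\bB$ by $\cN$ and right multiplication by $K_2$. Its zero set is algebraic and decreases with $L$. If $\bB$ is a zero for all $L$ then Proposition~4 applies to $H'=\bB^\T K_1\bB$ with $r_l\le m_{K_1}(l)$, and gives $\bB\in\cN\bA K_2$. By the Hilbert basis theorem, the zero set equals the finite set $\cN\bA K_2$ for all $L$ beyond some $L_0$.

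For such $L$ the fibre of $\Phi_L$ through $\bA$ is finite. By the constant rank theorem, $\Phi_L$ is an immersion at $\bA$. A direction in which $F$ has zero derivative at $\bA$ leaves each range fixed to first order, so $F$ is also an immersion there. Compactness and invariance now give $c>0$ such that
\[
\|F(\bB)\|\ge c\,\mathrm{dist}(\bB,\cN\bA K_2)\qquad\mbox{for all }\bB .
\]

The sample matrices equal $M_l(\nu)+O_p(n^{-1/2})$, and $M_l(\nu)$ has the same range as $T_l(\bA)$. So $\hat\Pi_l=\Pi_l(\bA)+O_p(n^{-1/2})$. Let $\hat F$ be $F$ with $\hat\Pi_l$ in place of $\Pi_l(\bA)$. Then $\hat F-F=O_p(n^{-1/2})$ uniformly. Since $\|\hat F(\hat\bA)\|\le\|\hat F(\bA)\|$ and $F(\bA)=0$, we obtain $\|F(\hat\bA)\|=O_p(n^{-1/2})$.
\end{proof}

The proof gives no explicit value for $L_0$.

\section{Example}

To show that Theorem~1 depends on the exact relationship, we consider cubic products with $(111)\parallel(011)$. Start from the Nishiyama--Wassermann position of \S3.3 and turn the product through an angle $\theta$ about the common normal. The Kurdjumov--Sachs position is reached at $\theta=\arctan(2^{-1/2})-30^\circ\approx5.26^\circ$, and the Greninger--Troiano position at about $2.86^\circ$.

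By the last row of Table~2, the inner product of the invariants of degree $19$ is $2\sqrt2$ times
\[
\frac{54}{38}\cos18\theta-\frac{979\cdot13904}{\binom{38}{7}}\cos12\theta
-\frac{1302\cdot356748}{\binom{38}{13}}\cos6\theta .
\]
The three fractions are $1.421$, $1.079$ and $0.086$ to three decimal places. The expression is positive at $\theta=0$ and negative at $\theta=5^\circ$, so it vanishes in between; numerically this happens at $\theta\approx2.44^\circ$. There $T_{19}(\bA)=0$, and the non-uniform parent texture (\ref{cardioid}) with $l=19$ has an exactly uniform product. By Theorem~1, no such texture exists, in any degree, for the three standard relationships on this arc.

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Arnold, R., Jupp, P.E. \& Schaeben, H. (2018). Statistics of ambiguous rotations. \emph{J. Multivariate Anal.} 165; arXiv:1701.01579.
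\item Arnold, R., Jupp, P.E. \& Schaeben, H. (2023). Orientation relationships, orientational variants and the embedding approach. \emph{J. Appl. Cryst.} 56.
\item Ash, A. \& Stevens, G. (1986). Modular forms in characteristic $\ell$ and special values of their $L$-functions. \emph{Duke Math. J.} 53.
\item Brauer, R. \& Nesbitt, C. (1941). On the modular characters of groups. \emph{Ann. Math.} 42.
\item Bunge, H.J., Humbert, M. \& Welch, P.I. (1984). Texture transformation. \emph{Textures Microstruct.} 6.
\item Calegari, F. \& Talebizadeh Sardari, N. (2021). Vanishing Fourier coefficients of Hecke eigenforms. \emph{Math. Ann.} 381; arXiv:2003.07570.
\item Conley, C.T., Greb\'{\i}k, J. \& Pikhurko, O. (2024). Divisibility of spheres with measurable pieces. \emph{Enseign. Math.} 70; arXiv:2012.07567.
\item Eisenbud, D. \& Harris, J. (1983). Divisors on general curves and cuspidal rational curves. \emph{Invent. Math.} 74.
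\item Grimmer, H., Bollmann, W. \& Warrington, D.H. (1974). Coincidence-site lattices and complete pattern-shift lattices in cubic crystals. \emph{Acta Cryst.} A30.
\item Hielscher, R. (2027). Parent grain reconstruction by energy minimisation. arXiv:2612.43864.
\item Humbert, M. \& Gey, N. (1999). Restitution conditions of the parent cubic texture from the inherited hexagonal texture in the $\beta$--$\alpha$ phase transformation. \emph{J. Appl. Cryst.} 32, 21--26.
\item Humbert, M. et al.\ (2000). A non-linear positive method to reconstruct the parent textures from the inherited textures in phase transformation. \emph{J. Appl. Cryst.} 33, 206--212.
\item Jochnowitz, N. (1982). Congruences between systems of eigenvalues of modular forms. \emph{Trans. Amer. Math. Soc.} 270.
\item Kallend, J.S., Morris, P.P. \& Davies, G.J. (1976). Texture transformations: the misorientation distribution function. \emph{Acta Metall.} 24.
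\item Klein, F. (1884). \emph{Vorlesungen \"uber das Ikosaeder.} Teubner.
\item Lubotzky, A., Phillips, R. \& Sarnak, P. (1986). Hecke operators and distributing points on the sphere I. \emph{Comm. Pure Appl. Math.} 39.
\item L\"uck, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.} 4.
\item Miyamoto, G., Takayama, N. \& Furuhara, T. (2009). Accurate measurement of the orientation relationship of lath martensite and bainite by electron backscatter diffraction analysis. \emph{Scripta Mater.} 60.
\item Niessen, F. et al.\ (2022). Parent grain reconstruction from partially or fully transformed microstructures in MTEX. \emph{J. Appl. Cryst.} 55; arXiv:2104.14603.
\item Sargent, C.M. (1974). Texture transformation. \emph{Scripta Metall.} 8.
\item Schmidt, R.O. (1986). Multiple emitter location and signal parameter estimation. \emph{IEEE Trans. Antennas Propag.} 34.
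\item Serre, J.-P. (1980). \emph{Trees.} Springer.
\end{list}}

\end{document}
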